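# The Optimal Step of the High-Order Dikin-Type Algorithm for Every $P_*(\kappa)$-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the step of the $r$-order Dikin-type algorithm for $P_*(\kappa)$ linear complementarity problems can be enlarged. Let $\chi\ge1$ be least such that $\max_i|z_i(Mz)_i|\le\chi^2\max_i z_i(Mz)_i$ for all $z$, and fix $\tau\ge2$. For every $P_*(\kappa)$-matrix of order $n\ge3$ and every $r$, the largest constant step whose arcs stay in the wide neighborhood $\max x_is_i\le\tau\min x_is_i$ for all right-hand sides is of order $\chi^{-1-1/r}$. The implied constants depend only on $\tau$. In the one-sided neighborhood used by Gong and Zhang, we reduce the factor $(1+\kappa)^2n^{3/2+1/(2r)}$ of their iteration bound to $((1+\kappa)n)^{1/2+1/(2r)}$. A variant of Murty's matrix shows that, for fixed $r$, no constant step whose arcs stay in that neighborhood gives a smaller order.

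**Keywords** complementarity problem; high-order affine scaling; lower bound; interior-point algorithm; $P_*(\kappa)$-matrix.

**MR Subject Classification** 90C33, 90C51

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, $n\ge2$, the linear complementarity problem (LCP) asks for $x,s\in R^n$ with

$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{1}$$

Throughout, $M$ is a $P_*(\kappa)$-matrix with $\kappa\ge0$. This means that $z^TMz\ge-4\kappa\sum_{i\in I}z_i(Mz)_i$ for all $z$, where $I$ indexes the positive products $z_i(Mz)_i$. Let $\chi=\chi(M)$ be the least number $\chi\ge1$ such that

$$\max_i|z_i(Mz)_i|\le\chi^2\max_i z_i(Mz)_i\qquad\text{for all } z\in R^n. \tag{2}$$

The $P_*(\kappa)$ inequality gives

$$\chi^2\le(1+4\kappa)(n-1)<\Lambda^2,\qquad \Lambda:=\sqrt{(1+4\kappa)n}.$$

In particular, if no product $z_i(Mz)_i$ is positive, then all of them vanish. A related constant, normalized by $\|z\|_\infty$, appears in the error bounds of Mathias and Pang [11].

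Let $\Omega^+$ be the set of positive pairs with $s=Mx+q$. Write $w=Xs$ and $\mu=x^Ts/n$. A pair is central if $w=\mu e$. We use two wide neighborhoods of the central path:

$$N_\infty^-(\beta)=\{(x,s)\in\Omega^+\mid w\ge(1-\beta)\mu e\},\qquad 0<\beta<1,$$

$$N(\tau)=\{(x,s)\in\Omega^+\mid w_{\max}\le\tau w_{\min}\},\qquad \tau\ge2.$$

The primal-dual Dikin direction was introduced by Jansen, Roos and Terlaky [3], who worked in neighborhoods of the second kind. Illés, Roos and Terlaky [6] extended it to $P_*(\kappa)$-matrices. High-order corrections bring the dimension factor of the iteration bound down to $n^{1/2+1/(2r)}$ for monotone problems [4], as they do for the linear programming method of Hung and Ye [5]. Gong and Zhang [1] studied the $r$-order Dikin-type algorithm for (1) in $N_\infty^-(\beta)$. With a constant step, their bound is

$$O\big((1+\kappa)^2n^{3/2+1/(2r)}\log((x^0)^Ts^0/\varepsilon)\big).$$

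For other interior-point methods, the standard factor is $(1+\kappa)\sqrt n$ [2, 7]. Ma, Végh and Vladu [8] recently improved it to $\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}$. Lower bounds such as those in [9, 10] are proved on specially constructed problems.

We prove a lower bound that holds for each matrix separately, together with a matching upper bound.

- For every $M$ with $n\ge3$ and every $r$, the best constant step whose arcs stay in $N(\tau)$ leads to $\Theta(\chi^{1+1/r}\log(n/\varepsilon))$ iterations. This is the worst case over $q$ and over central starting points with $\mu=1$ (Corollary 2).
- From any starting point in $N_\infty^-(\beta)$, with $\beta$ fixed, $O(\Lambda^{1+1/r}\log(nw^0_{\max}/\varepsilon))$ iterations suffice (Corollary 1). For $r=\lceil\log\Lambda\rceil$ the leading factor is $O(\sqrt{(1+\kappa)n})$, which improves that of [8] by $\min\{\sqrt{1+\kappa},n^{5/8}\}$. An iteration uses one factorization and $r$ back-solves.
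- Among constant steps whose arcs stay in $N_\infty^-(\beta)$, the order $\Lambda^{1+1/r}$ is optimal over the class for each fixed $r$ (Corollary 3).

The upper bound runs the Catalan recursion of [1, Lemma 3] in a norm in which $\kappa$ disappears. The idea of removing $\kappa$ from the Newton analysis by a change of norm is due to [8]. Their weights come from a theorem of Rump, while our norm is defined by duality. For the lower bound we vary one complementary pair. The directions then become trigonometric polynomials, and their leading coefficients can be computed for an arbitrary matrix.

Our iteration lower bounds concern constant steps, as used in [1]. For a line search along the arc, they limit the guaranteed length of one step but do not bound the total number of iterations.

We write $e$ for the all-ones vector, $e_j$ for a unit vector, and $X,S,W$ for the diagonal matrices of $x,s,w$. Products of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathrm i=\sqrt{-1}$. Numerical constants are not optimized.

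## 2. The r-order algorithm

At $(x,s)\in\Omega^+$, the directions satisfy $\Delta s^{(k)}=M\Delta x^{(k)}$ and

$$S\Delta x^{(k)}+X\Delta s^{(k)}=\begin{cases}-w^2/w_{\max},&k=1,\\[2pt] -\sum_{j=1}^{k-1}\Delta x^{(j)}\Delta s^{(k-j)},&k\ge2.\end{cases} \tag{3}$$

They define the arc

$$x(t)=x+\sum_{k=1}^rt^k\Delta x^{(k)},\qquad s(t)=s+\sum_{k=1}^rt^k\Delta s^{(k)}.$$

This is the arc of [1], whose parameter is $\alpha=t\|w\|/w_{\max}$. At central points $\alpha=t\sqrt n$, and in $N(\tau)$ we have $\sqrt n/\tau\le\alpha/t\le\sqrt n$.

Let $\mathcal N$ be one of the two neighborhoods. The algorithm is as follows.

**Step 1.** Choose $(x,s)=(x^0,s^0)\in\mathcal N$ and a step $t\in(0,1/2]$.

**Step 2.** Stop if $x^Ts\le\varepsilon$.

**Step 3.** Solve (3) for $k=1,\dots,r$.

**Step 4.** Replace $(x,s)$ by $(x(t),s(t))$ and return to Step 2.

We call $t\in(0,1/2]$ *admissible* for $(M,r,\mathcal N)$ if, for every $q$ and every $(x,s)\in\mathcal N$, the arc stays in $\mathcal N$ on $[0,t]$. Note that every positive pair is feasible for one $q$, namely $q=s-Mx$.

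Put $u^{(k)}=X^{-1}\Delta x^{(k)}$ and $v^{(k)}=S^{-1}\Delta s^{(k)}$. Expanding the product and using (3), we get

$$x_i(t)s_i(t)=w_i\Big(1-\frac{tw_i}{w_{\max}}+R_i(t)\Big),\qquad R_i(t)=\sum_{\substack{j,l\le r\\ j+l>r}}t^{j+l}u_i^{(j)}v_i^{(l)}. \tag{4}$$

## 3. Global convergence

Fix $(x,s)>0$. For $h\in R^n$, consider the system

$$u+v=h,\qquad Sv=MXu. \tag{5}$$

The vector $z=Xu$ satisfies $z_j(Mz)_j=w_ju_jv_j$. If $h=0$, none of these products is positive, so they all vanish and $u=v=0$. Hence (5) is uniquely solvable, and we can define a matrix $H$ by $u-v=Hh$. Put

$$\sigma(f)^2=\frac1{w_{\min}}\min\Big\{\chi^2\max_jw_jf_j^2,\ (1+4\kappa)\sum_jw_jf_j^2\Big\}.$$

Note that $\|f\|_\infty\le\sigma(f)$.

**Lemma 1** *Let $E$ be diagonal with entries $E_j\in[-1/2,1/2]$. For every $f$, the equation $d=H(f+Ed)$ has a unique solution, and $\|d\|_\infty\le3\sigma(f)$.*

**Proof** Let $d$ be a solution, and let $(u,v)$ solve (5) for $h=f+Ed$. Then $d=u-v$ and $(1-E_j)u_j+(1+E_j)v_j=f_j$. Therefore $u_jv_j\le f_j^2/3$ for all $j$. By (2) and the $P_*(\kappa)$ inequality, $-u_jv_j\le\sigma(f)^2/3$. It follows that

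$$d_j^2=h_j^2-4u_jv_j\le2f_j^2+\tfrac12d_j^2+\tfrac43\sigma(f)^2,$$

which gives the bound. The case $f=0$ shows that $I-HE$ is nonsingular. □

Let $G\neq0$ be a real matrix with $n$ rows and any number of columns. Denote the rows of $G$ by $g_j$ and those of $H^TG$ by $\tilde g_j$. Define

$$\pi_j=\max\{\|g_j\|,\|\tilde g_j\|\},\qquad C(G)=\sum_j\frac{\|g_j\|^2}{\pi_j},\qquad [f]=\sup_G\frac{\sum_j\pi_j|f_j|}{C(G)},$$

where $0/0=0$.

**Lemma 2** *For every $f\in R^n$:*

(i) $\|f\|_\infty\le[f]\le13\sigma(f)$;

(ii) $[f^2]\le[f]^2$ *and* $[(Hf)^2]\le4[f]^2$.

**Proof** (i) For $G=e_j$ we have $\pi_j\ge1$ and $C(G)\le1$. This gives the first inequality.

For the second, first take a vector $g$ and put $\tilde g=H^Tg$. Choose $E_j\in[-1/2,1/2]$ with

$$|g_j-E_j\tilde g_j|=(|g_j|-|\tilde g_j|/2)_+.$$

Choose $f'$ with $|f'_j|=|f_j|$ and $f_j'\tilde g_j\ge0$, and let $d=H(f'+Ed)$. Then $g^Td=\tilde g^Tf'+\tilde g^TEd$, so Lemma 1 gives

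$$\sum_j|\tilde g_j||f_j|=(g-E\tilde g)^Td\le3\sigma(f)\sum_j(|g_j|-|\tilde g_j|/2)_+. \tag{6}$$

We apply (6) to $g=G\xi$, where $\xi$ is a standard Gaussian vector. From now on $g_j,\tilde g_j$ again denote rows. With $c=\sqrt{2/\pi}$ we have $\mathbb E|\tilde g_j\xi|=c\|\tilde g_j\|$. We claim that

$$\mathbb E\,(|g_j\xi|-|\tilde g_j\xi|/2)_+\le4c\,\|g_j\|^2/\pi_j. \tag{7}$$

If $\|\tilde g_j\|\le4\|g_j\|$, the left side is at most $c\|g_j\|$, and (7) follows.

Otherwise, write $g_j=b\tilde g_j+g'$ with $g'\perp\tilde g_j$ and $|b|\le1/4$. The random variable in (7) is at most $(|g'\xi|-|\tilde g_j\xi|/4)_+$. Here $\tilde g_j\xi$ is independent of $g'\xi$ and has density at most $c/(2\|\tilde g_j\|)$. Since $\int_R(A-|y|/4)_+\,dy=4A^2$ for $A\ge0$, the expectation is at most $2c\|g'\|^2/\|\tilde g_j\|$. This proves (7).

Taking expectations in (6), we obtain $\sum_j\|\tilde g_j\||f_j|\le12\sigma(f)C(G)$. The indices with $\pi_j=\|g_j\|$ contribute at most $\|f\|_\infty C(G)$ to $\sum_j\pi_j|f_j|$. Thus $[f]\le13\sigma(f)$.

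(ii) First, $[f^2]\le\|f\|_\infty[f]\le[f]^2$.

Now let $f\ne0$, fix $G$, and put $Y=\sum_j\pi_j(Hf)_j^2$ and $b=1/(2[f])$. Append to $G$ the column $g'$ with entries $b\pi_j(Hf)_j$. The weights of the enlarged matrix $G'$ satisfy $\pi_j'\ge\pi_j$ and $\pi'_j\ge|(H^Tg')_j|$. In particular, $C(G')\le C(G)+b^2Y$. Hence

$$bY=(H^Tg')^Tf\le\sum_j\pi_j'|f_j|\le[f]\big(C(G)+b^2Y\big).$$

This rearranges to $Y\le4[f]^2C(G)$. □

**Lemma 3** *Let $\sigma=\sigma(w/w_{\max})$. For all $k\ge1$,*

$$\max\{\|u^{(k)}\|_\infty,\|v^{(k)}\|_\infty\}\le(120\sigma)^k.$$

*Consequently, $|R_i(t)|\le(240\sigma t)^{r+1}$ whenever $0\le240\sigma t\le1$.*

**Proof** Both $[f]$ and $\langle f\rangle=[f^2]^{1/2}$ are norms. We have $\|f\|_\infty\le\langle f\rangle$, and the Cauchy–Schwarz inequality gives $[ff']\le\langle f\rangle\langle f'\rangle$.

Put $h^{(k)}=u^{(k)}+v^{(k)}$. The vectors $u^{(k)},v^{(k)}$ equal $(h^{(k)}\pm Hh^{(k)})/2$. By Lemma 2, both have $\langle\cdot\rangle$-norm at most $\frac32[h^{(k)}]$. Then (3) yields

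$$[h^{(1)}]\le13\sigma,\qquad [h^{(k)}]\le\frac94\sum_{j=1}^{k-1}[h^{(j)}][h^{(k-j)}]\quad(k\ge2).$$

Let $p(1)=1$ and $p(k)=\sum_{j=1}^{k-1}p(j)p(k-j)$. These are the Catalan numbers, so $1\le p(k)\le4^{k-1}$. By induction,

$$[h^{(k)}]\le p(k)(9/4)^{k-1}(13\sigma)^k\le\tfrac19(117\sigma)^k.$$

This proves the first assertion. For $\epsilon=120\sigma t\le1/2$, formula (4) gives $|R_i(t)|\le2r\epsilon^{r+1}\le(2\epsilon)^{r+1}$. □

**Theorem 1** *Let $r\ge1$.*

(i) *The step $t=\frac14(240\sqrt\tau\,\chi)^{-1-1/r}$ is admissible for $N(\tau)$.*

(ii) *The step $t=\frac\beta4\big(240\Lambda/\sqrt{1-\beta}\big)^{-1-1/r}$ is admissible for $N_\infty^-(\beta)$.*

*In both cases, each iteration multiplies $w_{\max}$ by at most $1-3t/4$.*

**Proof** Let $t$ be any positive number not exceeding the stated step. We use that $y\mapsto y(1\pm\eta-ty/w_{\max})$ is increasing on $[0,w_{\max}]$ when $0\le\eta\le t/4$.

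(i) Here $\sigma\le\sqrt\tau\chi$, so $|R_i(t)|\le t/4$ by Lemma 3. From (4) and $\tau\ge2$ we get

$$\frac{w_{\max}}\tau\Big(1-\frac{3t}4\Big)\le x_i(t)s_i(t)\le w_{\max}\Big(1-\frac{3t}4\Big).$$

(ii) Put $\nu=\|w\|^2/(n\mu w_{\max})$, so that $\mu/w_{\max}\le\nu\le1$. Then

$$\sigma^2\le\frac{(1+4\kappa)\|w\|^2}{w_{\max}w_{\min}}\le\frac{\Lambda^2\nu}{1-\beta}.$$

Since $\nu^{(r+1)/2}\le\nu$, Lemma 3 gives $|R_i(t)|\le\beta\nu t/4$. By (4),

$$x_i(t)s_i(t)\ge(1-\beta)\mu\big(1-\nu t(1-3\beta/4)\big),\qquad \frac{x(t)^Ts(t)}n\le\mu\big(1-\nu t(1-\beta/4)\big).$$

These imply the inequality defining $N_\infty^-(\beta)$. We also have $x_i(t)s_i(t)\le(1-3t/4)w_{\max}$.

In both cases the products remain positive along the arc. By continuity, so do $x(t)$ and $s(t)$. □

Since $x^Ts\le nw_{\max}$, we obtain the following bounds.

**Corollary 1** *Let $0<\varepsilon<nw^0_{\max}$. With the steps of Theorem 1, the algorithm stops within $\lceil\frac4{3t}\log(nw_{\max}^0/\varepsilon)\rceil$ iterations. Here $1/t=O(\chi^{1+1/r})$ in $N(\tau)$, and $1/t=O(\Lambda^{1+1/r})$ in $N_\infty^-(\beta)$. The constants depend only on $\tau$ and $\beta$, respectively.*

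## 4. A lower bound for every matrix

In Lemmas 4–6 we assume that $n\ge3$ and $\chi>1$. After renumbering the coordinates, the first pair will detect the error of the arc. The second pair will fix the opposite boundary of $N(\tau)$ while having, in a limit, no error of its own. This allows us to use an error of either sign.

**Lemma 4** *After renumbering, there are $z\in R^n$, $y=Mz$, and $x_3,\dots,x_n>0$ such that*

$$z_1y_1\le-\chi^2/1024,\qquad z_j/x_j+x_jy_j=-1\quad(j\ge3),$$

*and one of the following holds:*

(I) $z_2=0$;

(II) $y_2=0$ *and* $Me_2\ne0$.

**Proof** By the definition of $\chi$, we may choose $z$ and $y=Mz$ with $\max_jz_jy_j=1/4$ and $z_1y_1\le-\chi^2/16$. Since $z_jy_j\le1/4$, there is $x>0$ such that $f_j=z_j/x_j+x_jy_j$ satisfies $|f_j|\le1$ for all $j$, and $f_1=0$.

Form $H$ at the central pair with $s_j=1/x_j$. Then $|(Hf)_1|=2\sqrt{-z_1y_1}\ge\chi/2$. Number the other coordinates so that $|H_{12}|$ is the smallest of $|H_{12}|,\dots,|H_{1n}|$. As $n\ge3$,

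$$\sum_{j\ge3}|H_{1j}|\ge\chi/4.$$

Hence some $h$ with $h_1=h_2=0$ and $h_j\in\{-1,-1/2\}$ for $j\ge3$ has $|(Hh)_1|\ge\chi/16$. Its solution of (5) satisfies $u_1=-v_1$, $|u_1|\ge\chi/32$ and $u_2=-v_2$.

If $Me_2=0$, replace $u_2$ by $0$. This changes no other entry of $u$ or $v$.

If $Me_2\ne0$, let $(u',v')$ solve (5) with right-hand side $e_2$. We claim that $u_2'v_2'>0$. Otherwise no product $u_j'v_j'$ is positive, so all of them vanish. Then $u_j'=v_j'=0$ for $j\ne2$. As $u'\ne0$, this forces $u_2'\neq0$ and $v_2'=0$, whence $Me_2=0$, a contradiction.

On the line through $(u,v)$ in direction $(u',v')$, the point $(u,v)$ therefore lies between the point where $u_2=0$ and the point where $v_2=0$. By convexity, $|u_1|\ge\chi/32$ at one of these two points. Move to that point.

Now redefine $z=Xu$ and $y=Sv$. Then $z_1y_1=-u_1^2$, and (I) or (II) holds. For $j\ge3$, the value of $z_j/x_j+x_jy_j$ lies in $[-1,0)$. So one of $z_j,y_j$ is negative, and this expression tends to $-\infty$ as $x_j\to0$ or as $x_j\to\infty$. We can therefore change $x_j$ to make it equal to $-1$. □

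**Lemma 5** *There is a real power series*

$$\psi(\zeta,\theta)=\zeta+\lambda\theta+\gamma\zeta^2+\cdots,\qquad|\lambda|\ge\chi/16,$$

*whose omitted terms are the other monomials of degree at least two, with the following property. For $\rho>0$, let $\zeta(\theta)=\sum_{k\ge1}\zeta_k\theta^k$ solve*

$$(\rho+\zeta)\big(\rho^{-1}+\psi(\zeta,\theta)\big)=1-\theta. \tag{8}$$

*Write $\psi(\zeta(\theta),\theta)=\sum_{k\ge1}\psi_k\theta^k$ and*

$$R(\rho,\theta)=\sum_{\substack{j,l\le r\\ j+l>r}}\zeta_j\psi_l\,\theta^{j+l}.$$

*For all $\rho,\omega>0$ there are positive pairs, indexed by $\delta>0$, with $w_2=\omega$ and $w_j=1$ for $j\ne2$, whose arcs satisfy*

$$x_1(t)s_1(t)\to1-\theta+R(\rho,\theta),\qquad x_2(t)s_2(t)\to\omega(1-\omega\theta) \tag{9}$$

*as $\delta\to0$, where $\theta=t/\max\{1,\omega\}$.*

**Proof** Use the data of Lemma 4. For $\xi\in R^n$ and $\eta=M\xi$, consider the $n-1$ equations

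$$\begin{aligned}&\xi_j/x_j+x_j\eta_j+\xi_j\eta_j=-\theta\quad(j\ge3),\\ &\xi_2=0\ \text{ in case (I)},\qquad\eta_2=0\ \text{ in case (II)}.\end{aligned} \tag{10}$$

Let $z'\ne0$, $y'=Mz'$, solve their homogeneous linearization at the origin. Then $z_j'y_j'\le0$ for $j\ge2$. We claim that $z_1'y_1'>0$.

Suppose not. Then all products $z_j'y_j'$ vanish, and $z_j'=y_j'=0$ for $j\ge3$. There are two possibilities.

- Both $z_1'$ and $y_1'$ vanish. Then $z'$ is a nonzero multiple of $e_2$. This puts us in case (II) and gives $Me_2=0$, a contradiction.
- Exactly one of $z_1',y_1'$ is nonzero. Along the line $z+cz'$, the first product is then a nonconstant affine function of $c$, while all other products are at most $1/4$. This contradicts (2).

The claim follows. So the homogeneous solutions form a line, parametrized by $z_1'$, on which $y_1'=az_1'$ with $a>0$.

By the implicit function theorem, (10) determines $\xi$ as a real power series in $(\xi_1,\theta)$, with $\eta_1=a\xi_1+b\theta+\cdots$. The vector $z$ solves the linearized equations with $\theta=1$, so $y_1=az_1+b$. Therefore

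$$\chi^2/1024\le-z_1y_1\le b^2/(4a).$$

Put $\zeta=\sqrt a\,\xi_1$ and $\psi=\eta_1/\sqrt a$. Then $\lambda=b/\sqrt a$ satisfies $|\lambda|\ge\chi/16$.

We now define the pairs. Take $(x_1,s_1)=(\rho/\sqrt a,\sqrt a/\rho)$ and $s_j=1/x_j$ for $j\ge3$. Take $(x_2,s_2)=(\delta,\omega/\delta)$ in case (I), and $(x_2,s_2)=(\omega/\delta,\delta)$ in case (II). By (3), the arc is obtained by truncating at degree $r$ the power series solution of

$$(x_j+\xi_j)(s_j+\eta_j)=w_j(1-w_j\theta),\qquad j=1,\dots,n.$$

Multiply the second equation by $\delta/\omega$. In case (I) it becomes

$$\xi_2+\frac{\delta^2}\omega\eta_2+\frac\delta\omega\xi_2\eta_2=-\delta\omega\theta.$$

In case (II) the roles of $\xi_2$ and $\eta_2$ are exchanged.

At $\delta=0$ the system consists of (10) and the first equation, which becomes (8). Its linear part is nonsingular because $s_1+ax_1>0$. Hence all Taylor coefficients converge as $\delta\to0$. Those of $\xi_2$ in case (I), or of $\eta_2$ in case (II), tend to zero. Now (4) gives (9). □

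**Lemma 6** *Let $c_0=2^{-15}$, and let $A(\rho)$ be the coefficient of $\theta^{r+1}$ in $R(\rho,\theta)$. Then*

$$\sup_{\rho>0}|A(\rho)|\ge(c_0\chi)^{r+1},\qquad \sup_{\rho>0}|R(\rho,\theta)|\ge(c_0\chi\theta)^{2r}\quad(\theta>0).$$

**Proof** Put $\rho=\tan(\varphi/2)$ with $0<\varphi<\pi$. Expand (8) and multiply it by $\rho/(1+\rho^2)$. This gives

$$\zeta=-\frac{1-\cos\varphi}2(\psi-\zeta)-\frac{\sin\varphi}2(\zeta\psi+\theta). \tag{11}$$

Every monomial $\zeta^m\theta^l$ on the right has $m+2l\ge2$, with equality only for $\theta$ and $\zeta^2$. Its coefficient is a trigonometric polynomial in $\varphi$ of degree at most one.

We show by induction that $\zeta_k$ is a trigonometric polynomial of degree at most $2k-1$. By the induction hypothesis, the coefficient of $\theta^k$ in each such $\zeta(\theta)^m\theta^l$ has degree at most $2k-(m+2l)\le2k-2$. The assertion then follows from (11). The same count shows that $\psi_k-\zeta_k$ has degree at most $2k-2$.

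Let $a_k$ be the coefficient of $e^{\mathrm i(2k-1)\varphi}$ in $\zeta_k$, and hence also in $\psi_k$. Only the monomials $\theta$ and $\zeta^2$ contribute to it, so

$$a_1=\frac{\lambda+\mathrm i}4,\qquad a_k=\frac{\gamma+\mathrm i}4\sum_{j=1}^{k-1}a_ja_{k-j}\quad(k\ge2).$$

Consequently,

$$a_k=p(k)\,\frac{(\lambda+\mathrm i)^k(\gamma+\mathrm i)^{k-1}}{4^{2k-1}}.$$

Since $\gamma$ is real, $|\gamma+\mathrm i|\ge1$ for every matrix $M$. We conclude that:

- $A$ has degree $2r$, and its leading coefficient $\sum_{j=1}^ra_ja_{r+1-j}$ has modulus at least $|\lambda|^{r+1}4^{-2r}$;
- $R(\cdot,\theta)$ has degree $4r-2$, and its leading coefficient $\theta^{2r}a_r^2$ has modulus at least $(|\lambda|\theta)^{2r}4^{-(4r-2)}$.

It remains to bound a trigonometric polynomial from below on a half circle. For every complex $b$,

$$\frac1\pi\int_0^\pi\log|e^{\mathrm i\varphi}-b|\,d\varphi\ge-\log3.$$

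For $|b|>2$ this is clear. For $|b|\le2$, the integral over the full circle is nonnegative, and the integrand is at most $\log3$ on the other half.

By factorization, a trigonometric polynomial of degree $m$ with leading coefficient $a$ therefore has supremum at least $9^{-m}|a|$ in modulus on $(0,\pi)$. Both assertions follow, since $|\lambda|/36^2\ge c_0\chi$. □

**Theorem 2** *Let $M$ be any $P_*(\kappa)$-matrix of order $n\ge3$. Let $r\ge1$ and $0<t\le1/2$.*

(i) *If $t$ is admissible for $N(\tau)$, then*

$$t\le12\,(2^{15}\tau/\chi)^{1+1/r}.$$

(ii) *Suppose only that, for every $q$ and every central point with $\mu=1$, the endpoint $(x(t),s(t))$ is nonnegative and satisfies $x(t)^Ts(t)\le n$. Then*

$$t\le2^{15}\,n^{1/(2r)}/\chi.$$

**Proof** Both bounds are trivial if $\chi=1$, so assume $\chi>1$.

(i) The pairs of Lemma 5 belong to $N(\tau)$ for $\omega=\tau$ and for $\omega=1/\tau$. Let $0<\theta\le\theta_0:=t/\tau$.

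For $\omega=\tau$, admissibility requires the second product to be at most $\tau$ times the first. By (9),

$$1-\theta+R(\rho,\theta)\ge1-\tau\theta.$$

For $\omega=1/\tau$, it requires the first product to be at most $\tau$ times the second, so

$$1-\theta+R(\rho,\theta)\le1-\theta/\tau.$$

The function $R$ does not depend on $\omega$. Hence $|R(\rho,\theta)|\le\tau\theta$.

The polynomial $R(\rho,\theta)/\theta^{r+1}$ has degree at most $r-1$ in $\theta$, and its modulus on $[\theta_0/2,\theta_0]$ is at most $\tau(2/\theta_0)^r$. By the extremal property of the Chebyshev polynomials, its modulus at $0$ exceeds this bound by a factor of at most $T_{r-1}(3)\le6^{r-1}$. Lemma 6 now gives

$$(c_0\chi)^{r+1}\le\sup_\rho|A(\rho)|\le\tau(12\tau/t)^r,$$

which is (i).

(ii) Take $\omega=1$. By (9), $0\le1-t+R(\rho,t)\le n$, so $|R(\rho,t)|\le n$ for all $\rho$. Lemma 6 gives $(c_0\chi t)^{2r}\le n$. □

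For $0<\varepsilon\le n/2$, let $K(M,r,t)$ be the supremum of the number of iterations, taken over all $q$ and all central starting points with $\mu=1$.

**Corollary 2** *For every $P_*(\kappa)$-matrix of order $n\ge3$ and every $r\ge1$,*

$$\min_{t\ \mathrm{admissible\ for}\ N(\tau)}K(M,r,t)=\Theta\big(\chi^{1+1/r}\log(n/\varepsilon)\big),$$

*with constants depending only on $\tau$.*

**Proof** The upper bound is Corollary 1. By Theorem 2(i), it suffices to show that

$$K(M,r,t)\ge\frac{\log(n/\varepsilon)}{2t}\qquad(0<t\le1/2). \tag{12}$$

Start at $x^0=\delta e$, $s^0=\delta^{-1}e$, and write the iterates as $x=\delta\tilde x$. The second equation of (5) becomes $Wv=\delta^2\tilde XM\tilde Xu$. The iteration on $(\tilde x,w)$ is thus continuous at $\delta=0$. At $\delta=0$ it multiplies both vectors by $1-t$.

For each fixed $k$, the gap after $k$ iterations therefore tends to $n(1-t)^k$ as $\delta\to0$. Since $-\log(1-t)\le2t$, this proves (12). □

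## 5. Examples

The two test matrices of [1] lie at opposite ends of the range of $\chi$.

**Ahn Example** Let $M$ be tridiagonal, with $4$ on the diagonal, $-2$ above it and $1$ below it. Suppose that $|z_j|=\|z\|_\infty=1$. Then $z_j(Mz)_j\ge1$, and every product has modulus at most $7$. Hence $\chi\le\sqrt7$ for all $n$. Even for $r=1$, Corollary 1 gives $O(\log(nw^0_{\max}/\varepsilon))$ iterations in $N(\tau)$, with no polynomial factor in $n$.

**Murty Example** Murty's matrix is upper triangular, with $1$ on the diagonal and $2$ above it. Let $M_\kappa$ be obtained by multiplying the off-diagonal entries of its first row by $\sqrt{1+4\kappa}$. Thus $M_0$ is Murty's matrix itself.

For $y=M_\kappa z$, put $b_j=\sum_{l\ge j}z_l$ and $b_{n+1}=0$. Then

$$z_jy_j=b_j^2-b_{j+1}^2\quad(j\ge2),\qquad z_1y_1=\big(z_1+\sqrt{1+4\kappa}\,b_2\big)^2-(1+4\kappa)b_2^2.$$

Hence $z^Ty\ge-4\kappa b_2^2=-4\kappa\sum_{j\ge2}z_jy_j$, and $M_\kappa$ is a $P_*(\kappa)$-matrix.

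Now choose

$$b_j=\sqrt{n+1-j}\quad(j\ge2),\qquad z_1=-\sqrt{1+4\kappa}\,b_2. \tag{13}$$

Then $z_jy_j=1$ for $j\ge2$, while $z_1y_1=-(1+4\kappa)(n-1)$. Therefore

$$\chi(M_\kappa)^2=(1+4\kappa)(n-1),$$

the largest value possible in the class.

**Corollary 3** *Let $n\ge3$, $0<\varepsilon\le n/2$ and $M=M_\kappa$. The bound*

$$K(M,r,t)\ge c\,((1+\kappa)n)^{\frac12+\frac1{2r}}\log(n/\varepsilon)$$

*holds in each of the following cases:*

(i) *$t$ is admissible for $N(\tau)$, with $c>0$ depending only on $\tau$;*

(ii) *$r\ge\log\Lambda$ and $t$ satisfies the hypotheses of Theorem 2(ii), with an absolute constant $c>0$;*

(iii) *$t$ is admissible for $N_\infty^-(\beta)$, with $c>0$ depending only on $r$ and $\beta$.*

**Proof** Cases (i) and (ii) follow from Theorem 2 and (12). In case (ii) we use that $n^{1/(2r)}\le\Lambda^{1/r}\le\exp(1)$.

For (iii), by (12) it suffices to show that every admissible step is $O(\chi^{-1-1/r})$. All constants below may depend on $r$ and $\beta$. Since $t\le1/2$, we may assume that $\chi$ is large.

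For $j\ge2$, take $(x_j,s_j)=(z_j,y_j)$ from (13). These entries are positive, and $w_j=1$. Put

$$w_1=\omega:=\frac{(1-\beta)(n-1)}{n-1+\beta}\in\Big[\frac{1-\beta}2,\,1\Big].$$

Then $w_1=(1-\beta)\mu$, so the pair lies in $N_\infty^-(\beta)$.

The arc is the Taylor polynomial of the trajectory with products $w_j(1-tw_j)$. On this trajectory, the coordinates with $j\ge2$ are multiplied by $\sqrt{1-t}$. Every Taylor polynomial of $\sqrt{1-t}$ at $0$ is at least $\sqrt{1-t}$ on $[0,1]$. So on the arc these coordinates have a common product that is at least $1-t$. Membership in $N_\infty^-(\beta)$ therefore requires

$$x_1(t)s_1(t)\ge\omega(1-t). \tag{14}$$

Along the trajectory, $U=(s_1-x_1)/2$ and $V=(s_1+x_1)/2$ are given by

$$U=U_0+\chi(\sqrt{1-t}-1),\qquad V=\sqrt{U^2+\omega(1-\omega t)}.$$

We are free to choose $U_0$. Substitute $t=2T/\chi$ and let $\chi\to\infty$. Then $V-\sqrt{(U_0-T)^2+\omega}$ tends to zero on a fixed complex disc about $T=0$, uniformly in $\omega$.

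For large $U$, we have the convergent expansion $\sqrt{U^2+\omega}=U+\omega/(2U)+O(U^{-3})$. Thus, for a large constant $U_0$, the coefficient of $T^{r+1}$ in $\sqrt{(U_0-T)^2+\omega}$ is positive, uniformly in $\omega$. The Taylor coefficients in $t$ consequently satisfy $V_{r+1}\ge c_1\chi^{r+1}$ for some $c_1>0$, whereas $U_{r+1}=O(\chi)$.

By (3), the coefficient of $t^{r+1}$ in $x_1(t)s_1(t)$ is $-2(V_0V_{r+1}-U_0U_{r+1})$. This is at most $-c_2\chi^{r+1}$ for some $c_2>0$. By Lemma 3, the higher terms sum to $O((\chi t)^{r+2})$ when $\chi t$ is small.

Take $t=B\chi^{-1-1/r}$, where the constant $B$ satisfies $c_2B^r>2$. Then $\chi t\to0$ and $(\chi t)^{r+1}=B^rt$. For large $\chi$,

$$x_1(t)s_1(t)\le\omega-c_2B^rt\,(1-o(1))<\omega-t.$$

This violates (14), so every admissible step is smaller than $B\chi^{-1-1/r}$. □
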